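# Certifying variational and Laplace optima in polynomial time for prior-typical data with bounded Fisher information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The statistical theory of Gaussian variational inference and the Laplace approximation concerns a global optimum, whereas algorithms return local ones. We show that a bad local optimum can be detected without searching for a better one. Consider i.i.d. data from a model with a standard Gaussian prior on $\mathbb R^d$ and a positive likelihood that can be evaluated and simulated. Let $\kappa$ be the prior mean of the trace of the Fisher information of one observation. For fixed accuracy $\epsilon$ and fixed error probability, we give a test that uses $d^{O(1+\kappa/\epsilon)}$ observations and time. It accepts fits within squared Hellinger distance $\epsilon/125$ of the data distribution. When the true parameter is drawn from the prior, it rejects fits at squared distance $\epsilon$ or more. If all parameters outside the locally convex basin of the global optimum are that far away, every accepted stationary point is the global optimum. Under bounded likelihood ratios, a closed-form variant needs no simulation. We also prove that the exponent has the optimal order for $\kappa/\epsilon\lesssim d$. Certification has exponential cost in general if the true parameter is worst-case, or if only the posterior density can be queried. Under a cryptographic assumption, finding an acceptable parameter is intractable even for bounded $\kappa$.

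## 1 Introduction

Gaussian variational inference and the Laplace approximation replace posterior integration by optimization. Their large-sample guarantees apply to the global solution of a problem that is usually nonconvex. A practitioner whose optimizer has stopped therefore needs to know whether it has stopped in the right place.

Xu and Campbell (2022) showed that, in regular models of fixed dimension, both problems become strongly convex near the true parameter as data accumulate. They proposed to enter that basin by maximizing a Gaussian-smoothed posterior. This step uses an importance sampling gradient whose variance they leave open, so nothing confirms that a given run has reached the basin. In high dimensions, reaching it is a serious obstacle. Cold-start Markov chains can need exponential time (Bandeira et al., 2023), and so can any black-box sampler for general smooth targets (He and Zhang, 2025). Polynomial guarantees for nonlinear models typically assume a warm start (Nickl and Wang, 2024) or exploit a particular equation (Wang, 2026).

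Checking a solution appears just as hard, since a better mode may occupy an exponentially small part of the prior. Gan and Jiang (1999), Biernacki (2005), Blatt and Hero (2007) and LeBlanc et al. (2020) test identities that hold at the global maximum of the likelihood. Their power depends on the chosen identity failing at the spurious optimum, and LeBlanc et al. stress that acceptance does not establish global optimality. Importance-weight diagnostics (Yao et al., 2018; Huggins et al., 2020) are estimated from draws of the approximation, which rarely visit a missed mode. Recent checks for missed modes search for them by restarts (Xu, 2026) or require a high-likelihood witness (arXiv:2612.25593). We know of no earlier test with guaranteed power and polynomial cost over a general class of nonconvex models.

In this work we give such a test (Section 3). It applies to well-specified i.i.d. models with a Gaussian prior and bounded $\kappa$, at fixed Hellinger accuracy, for true parameters that are typical under the prior. It needs neither convexity nor identifiability. Combined with local convexity and a separation condition, it certifies global optimality. The key fact (Section 4.1) is that the square root of the true density is nearly a linear combination of the square roots at polynomially many prior draws. This holds even when none of the draws is near the true parameter, and it lets a convex program stand in for the unknown mode. Section 4.3 shows that the cost, the access to the model and the typicality assumption cannot be substantially improved.

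Several ingredients are borrowed. Hermite approximation of Lipschitz functions is classical; see Bizeul and Klartag (2025). Our use of prior draws is a random-feature argument (Bach, 2017). Daniely et al. (2023) used polynomial approximation to learn most random neural networks of constant depth, which is the closest precedent for a guarantee that holds for most parameters. We also use positive semidefinite density models (Marteau-Ferey et al., 2020), bounded Hellinger tests (Baraud and Birgé, 2018; Suresh, 2021), and the gradient function of Lindsay (1983).

## 2 Variational and Laplace posterior approximations

Let $p_\theta$, $\theta\in\mathbb R^d$, be probability densities with respect to a $\sigma$-finite measure $\nu$ on a standard Borel space. The observations $X_1,\dots,X_n$ are i.i.d. from $p:=p_{\theta_0}$. The prior is $\Pi_0=\mathcal N(0,I)$, with density $\pi_0$, and $\pi_n$ is the posterior density. Put $f_n=-n^{-1}\log\pi_n$. The Laplace approximation is centred at a global minimizer of $f_n$. Gaussian variational inference minimizes
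$$\mathcal F_n(\mu,L)=-n^{-1}\log\det L+\mathbb E f_n(\mu+n^{-1/2}LZ),\qquad Z\sim\mathcal N(0,I),$$
over $\mu\in\mathbb R^d$ and lower triangular $L$ with positive diagonal.

**Assumption 1.** The densities are positive, and $\theta\mapsto\sqrt{p_\theta}\in L^2(\nu)$ is locally Lipschitz. The Fisher information $(H_\theta)_{ij}=4\langle\partial_i\sqrt{p_\theta},\partial_j\sqrt{p_\theta}\rangle$, which exists almost everywhere, satisfies
$$\kappa:=\int\operatorname{tr}H_\theta\,\Pi_0(d\theta)<\infty .$$

We also write $\lambda=\operatorname{ess\,sup}_\theta\|H_\theta\|_2$, which may be infinite. Other Gaussian priors are covered by reparametrization. For example, prior covariance $I/d$ and Fisher information at most $CI$ give $\kappa\le C$ and $\lambda\le C/d$.

For a probability density $p$ and a nonnegative $g$, set $h^2(p,g)=2-2\int\sqrt{pg}\,d\nu$. This is the squared Hellinger distance when $\int g=1$. If $\int g<1$, it is the same distance after the missing mass is placed on an extra point.

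A *model call* evaluates $p_\theta(x)$ at a chosen $(\theta,x)$, or draws one observation from a chosen $p_\theta$. Running time counts model calls, random draws and real arithmetic, with $O(N^3)$ charged for a symmetric $N\times N$ eigendecomposition. The letter $C$ denotes universal constants.

## 3 Certified variational and Laplace approximations

Both of our tests start from $N$ prior draws. Given $\eta,\delta\in(0,1)$ and an integer $k\ge\max\{1,8\kappa/\eta\}$, set
$$D=\binom{d+k}{k},\qquad N=\Big\lceil\frac{32D}{\eta\delta}\Big\rceil,\qquad \rho=\min\Big\{\frac{\kappa}{k\eta},\ e^{-\eta/(8\lambda)}\Big\}.\tag{1}$$

Candidates belong to a finite set $\mathcal C$ of probability densities, fixed in advance. The main case consists of all $p_\mu$ for which $\mu$ has a description of a given polynomial length in bits. Our guarantees hold simultaneously over $\mathcal C$. Candidates may therefore be fitted to the same data, by any method and with any number of restarts.

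### 3.1 A convex certificate

**Algorithm 1.** Given $\epsilon\in(0,1)$, put $\eta=10^{-4}\epsilon$ and use (1).

1. Draw $\vartheta_1,\dots,\vartheta_N$ independently from $\Pi_0$. Let $a(x)=\big(\sqrt{p_{\vartheta_j}(x)}\big)_{j\le N}$.
2. Draw $M=\lceil16N^2/\delta\rceil$ points $Y_l$ from $N^{-1}\sum_jp_{\vartheta_j}$, and set
$$S=\frac12I+\frac NM\sum_{l=1}^M\frac{a(Y_l)a(Y_l)^T}{\|a(Y_l)\|^2},\qquad b(x)=S^{-1/2}a(x).$$
3. Let $\mathcal W=\{W=W^T:\operatorname{tr}W=1,\ W\succeq(\eta/N)I\}$ and $g_W=b^TWb$. Run projected gradient ascent over $\mathcal W$ on the concave function $W\mapsto m^{-1}\sum_{i\le m}\log g_W(X_i)$, from $W_1=I/N$ with step size $\eta^3/N^2$. Let $\bar W$ be the average of the first $J=\lceil N^2/\eta^4\rceil$ iterates, and put $\hat g=g_{\bar W}$.
4. Accept a candidate $q$ if and only if
$$T(q):=\frac1m\sum_{i=1}^m\frac{\hat g(X_i)-q(X_i)}{\hat g(X_i)+q(X_i)}\le\frac{\epsilon}{20}.$$

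**Theorem 1.** *Suppose Assumption 1 holds and $n\ge m:=\lceil C\eta^{-2}(N^2+\log(|\mathcal C|/\delta))\rceil$.*

*(a) For every $\theta_0$, with probability at least $1-\delta$, all $q\in\mathcal C$ satisfy $T(q)\le6h^2(p,q)+\eta$. In particular, every candidate with $h^2(p,q)\le\epsilon/125$ is accepted.*

*(b) If $\theta_0\sim\Pi_0$, then with probability at least $1-\delta-\rho$ the conclusion of (a) holds together with the following.*

- *(i) $\int\hat g\le1$ and $h^2(p,\hat g)\le\epsilon/80$.*
- *(ii) All $q\in\mathcal C$ satisfy $T(q)\ge h^2(p,q)/8-673\eta$. In particular, every candidate with $h^2(p,q)\ge\epsilon$ is rejected.*
- *(iii) Let $\hat K(q)$ be the average over $X_1,\dots,X_m$ of $\log(\hat g/q)$ clipped to $[-\epsilon^{-1/2},\epsilon^{-1/2}]$. For every $q\in\mathcal C$ with $V:=\int p\log^2(p/q)<\infty$,*
$$|\hat K(q)-\mathrm{KL}(p\,\|\,q)|\le(1+V)\sqrt\epsilon .$$

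*Steps 1–3 take time polynomial in $D$, $1/\epsilon$, $1/\delta$ and $\log|\mathcal C|$. Each candidate then costs $m$ density evaluations. Neither cost depends on $n$.*

Since $D\le(d+1)^k$, the time is $d^{O(1+\kappa/\epsilon)}$ for fixed $\epsilon$ and fixed error probability. If $\lambda=O(1/d)$, the smallest allowed $k$ already makes $\rho$ exponentially small in $d$.

The fit $\hat g$ also approximates the exact posterior predictive density $\bar p_n=\int p_\theta\,\pi_n(\theta)\,d\theta$. Indeed, conditionally on steps 1 and 2, Jensen's inequality under the posterior gives $\mathbb Eh^2(\bar p_n,\hat g)\le\mathbb Eh^2(p,\hat g)$. Part (iii) estimates $\mathrm{KL}(p\|p_\mu)$, which in regular models is the large-sample limit of the optimality gap $f_n(\mu)-\min f_n$.

### 3.2 Global optimality

Let $B_r$ be the closed ball of radius $r$ about $\theta_0$.

**Corollary 2.** *Suppose $h^2(p,p_\mu)\ge\epsilon$ for all $\mu\notin B_r$. On the event of Theorem 1(b), every accepted $p_\mu\in\mathcal C$ has $\mu\in B_r$, and the following hold for such $\mu$.*

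*(a) If $f_n$ is differentiable, is $\alpha$-strongly convex on $B_r$, and has a global minimizer $\theta_n^\star\in B_r$, then $\|\mu-\theta_n^\star\|\le\|\nabla f_n(\mu)\|/\alpha$.*

*(b) If $\mathcal F_n$ is differentiable, is $\alpha$-strongly convex on a convex set $B_r\times\mathcal L$, and has a global minimizer $(\mu_n^\star,L_n^\star)$ in that set, then for all $L\in\mathcal L$,*
$$\|(\mu,L)-(\mu_n^\star,L_n^\star)\|\le\|\nabla\mathcal F_n(\mu,L)\|/\alpha .$$

Thus an accepted stationary point is the global optimum. The separation hypothesis is a quantitative form of identifiability. The convexity hypotheses are local ones, of the kind that Xu and Campbell (2022, Section 4) establish as $n\to\infty$. The accuracy $\epsilon$ only has to resolve the basin, so it need not shrink with $n$.

### 3.3 A closed-form certificate

If $q$ is the true density, every likelihood ratio $p_\theta/q$ has mean one under the data distribution. It turns out to be enough to check this identity at prior draws.

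**Theorem 3.** *Suppose Assumption 1 holds, $p_\theta\le Bp_{\theta'}$ for all $\theta,\theta'$, and the candidates belong to the model. For $\epsilon\in(0,1)$, use (1) with $\eta=\epsilon/(2B^2)$, and let $n\ge m\ge8N\epsilon^{-1}\log(4N|\mathcal C|/\delta)$. Draw $\vartheta_1,\dots,\vartheta_N$ from $\Pi_0$, and accept $q$ if and only if*
$$\max_{j\le N}\Big|\frac1m\sum_{i=1}^m\frac{p_{\vartheta_j}(X_i)}{q(X_i)}-1\Big|\le\frac B2\sqrt{\frac\epsilon N}.$$
*For every $\theta_0$, with probability at least $1-\delta$, all candidates with $h^2(p,q)\le\epsilon/(16N)$ are accepted. If $\theta_0\sim\Pi_0$, then with probability at least $1-\delta-\rho$, in addition all candidates with $h^2(p,q)\ge\epsilon$ are rejected.*

This test only evaluates likelihoods of observed data. Its acceptance region is narrower than that of Algorithm 1, but any consistent estimator eventually enters it. Corollary 2 applies unchanged.

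## 4 Computational theory

### 4.1 Prior draws span the truth

**Lemma 4.** *Let $A$ be a locally Lipschitz map from $\mathbb R^d$ into the unit ball of a separable Hilbert space. Suppose $\int\sum_i\|\partial_iA\|^2d\Pi_0\le\kappa$ and $\operatorname{Lip}(A)^2\le\lambda\le\infty$. With the parameters (1), let $\theta_0,\vartheta_1,\dots,\vartheta_N$ be independent draws from $\Pi_0$, and define*
$$R(\theta)=\min_{c\in\mathbb R^N}\Big\{\Big\|A(\theta)-\sum_jc_jA(\vartheta_j)\Big\|^2+\|c\|^2\Big\}.$$
*Then $\mathbb P(R(\theta_0)>\eta)\le\delta/2+\rho$.*

The map $A(\theta)=\sqrt{p_\theta}$ satisfies these hypotheses. It does not involve the data or the candidate, so the lemma applies however the candidate was produced. The penalty $\|c\|^2$ is what allows normalizing constants to be estimated by simulation.

### 4.2 A bounded comparison of densities

Let $\psi(g,q)=(g-q)/(g+q)$, with $\psi(0,0)=0$, and let $\Psi(g,q)=\int p\,\psi(g,q)\,d\nu$. Note that $\Psi(g,q)=-\Psi(q,g)$. The next inequality is of a type familiar from Baraud and Birgé (2018) and Suresh (2021).

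**Lemma 5.** *For probability densities $p,g,q$,*
$$\Psi(g,q)\le6h^2(p,q)-\tfrac18h^2(p,g).$$

Because $\psi$ is bounded, Theorem 1 needs no tail condition on likelihood ratios, except in part (iii).

### 4.3 Lower bounds

Take the candidate $q=p_\mu$ with $\mu=0$. An algorithm *errs* if it rejects when $p=q$, or accepts when $h^2(p,q)\ge\epsilon$. Algorithms may be randomized, adaptive and computationally unbounded. They know the sample space and $\nu$, but learn about the model only through their queries.

**Theorem 6.** *In each of the following settings, and for every algorithm, there is a smooth model satisfying Assumption 1 on which the algorithm errs with probability greater than $1/4$. In this model, $\mu=0$ is a strict local posterior mode whatever the data. The model may depend on $n$ and need not be identifiable.*

*(a) (The exponent.) Let $1\le k\le d$, $\epsilon\le1/64$ and $\theta_0\sim\Pi_0$. The algorithm sees any number $n$ of observations and makes at most $\frac1{10}\binom{d+k}{k}^{1/6}$ model calls. The model has $\kappa\le C\epsilon k$ and likelihood ratios at most $3$.*

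*(b) (Posterior queries only.) Let $d\ge2$, $n\ge100d$, $\epsilon=1/10$ and $\theta_0\sim\Pi_0$. The algorithm sees only $\log\pi_0(\theta)+\sum_i\log p_\theta(X_i)$ and its derivatives of all orders, at no more than $2^d/(40n)$ points. The model has $\kappa\le C$.*

*(c) (Worst-case truth.) Let $\epsilon=1/16$. The algorithm sees any number $n$ of observations and makes at most $e^{d/16}/10-1$ model calls. The model has $\operatorname{tr}H_\theta\le C/d$ everywhere, and the error occurs at some fixed $\theta_0$.*

We have $\binom{d+jk}{jk}\le\binom{d+k}k^j$. So for fixed $\epsilon\le1/64$, $k\le d$ and enough data, Theorems 1 and 6(a) show that the class $\kappa\le C\epsilon k$ requires and admits $\binom{d+k}{k}^{\Theta(1)}$ model calls, up to constant factors. Certification over this class is polynomial exactly when $\kappa=O(1)$, and subexponential exactly when $\kappa=o(d)$.

Part (b) covers every diagnostic built from the full-data posterior density, including restarts, tempering and Gaussian smoothing. Under Assumption 1 alone, a polynomial certificate must use more of the model than the observed likelihood function.

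Finally, Theorem 1 does not follow from some efficient search procedure, provided local pseudorandom generators exist. Applebaum et al. (2008) construct generators of linear stretch and constant locality from a decoding assumption.

**Theorem 7.** *Suppose there is a polynomial-time pseudorandom generator $\mathsf G:\{\pm1\}^d\to\{\pm1\}^{8d}$ in which each output depends on at most $t$ inputs, for a constant $t$. Then there are smooth models with $\kappa\le Ct^3$, which can be evaluated and simulated in polynomial time, with the following property. For $\theta_0\sim\Pi_0$ and polynomially many observations, no probabilistic polynomial-time algorithm finds $\mu$ with $h^2(p,p_\mu)\le2^{-10}$ with probability at least $1/2$ for infinitely many $d$.*

## 5 Examples

In Gaussian regression with known noise, the residual variance already exposes a bad fit. Classification offers no such shortcut, because a calibrated but uninformative fit attains the log-likelihood that it predicts. Consider labels with log-odds $F_\theta(x)$ and a covariate distribution that can be sampled. Then $H_\theta\preceq\frac14\mathbb E_x[\nabla_\theta F_\theta\nabla_\theta F_\theta^T]$.

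**Nonmonotone links.** Let $F_\theta(x)=\varphi(x^T\theta/\sqrt d)$, where $\varphi$ is any $K$-Lipschitz function and $\mathbb Exx^T\preceq I$. Then $\kappa\le K^2/4$ and $\lambda\le K^2/(4d)$. Theorem 1 runs in polynomial time, with $\rho$ exponentially small. Theorem 3 also applies if $\varphi$ is bounded.

**Bayesian neural networks.** Let $F_\theta$ be a bias-free ReLU network with $\ell$ weight matrices. Each weight is a coordinate of $\theta$ times $\sqrt{2/\text{fan-in}}$, and $\|x\|^2$ is at most the input dimension. By sign symmetry of the rows, a hidden layer does not increase the expected squared norm per neuron of an input or of a tangent vector. Each matrix therefore contributes at most $2$ to $\mathbb E\|\nabla_\theta F_\theta\|^2$, and $\kappa\le\ell/2$ for all widths. For fixed $\epsilon$ and error probability, Theorem 1 approximates the predictive distribution and checks any fitted network in time $d^{O(\ell/\epsilon)}$. Corollary 2 does not apply here, since the weights are not identifiable.

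## 6 Conclusion

For i.i.d. models with a Gaussian prior and bounded Fisher information trace, a polynomial amount of prior-typical data suffices to check a fit in polynomial time, at any fixed Hellinger accuracy. With local convexity and separation, this check certifies the variational and Laplace optima. It remains possible in models where finding a good parameter is cryptographically hard.

The constants are large and we report no experiments. The exponent also grows as the basin shrinks in Hellinger distance. It would be useful to identify smoothness conditions under which far fewer prior draws suffice, and to extend the certificate to dependent data.

## A Proofs

### A.1 Proof of Lemma 4

Expand $A=\sum_\alpha A_\alpha\mathrm{He}_\alpha$ in the orthonormal Hermite basis. A scalar function $f$ in the Gaussian Sobolev space satisfies $\int\|\nabla f\|^2d\Pi_0=\sum_\alpha|\alpha|f_\alpha^2$. Applying this to each coordinate of $A$ gives $\sum_\alpha|\alpha|\|A_\alpha\|^2\le\kappa$. Hence the truncation $A_{\le k}$ to degree $k$ satisfies
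$$\int\|A-A_{\le k}\|^2d\Pi_0\le\kappa/k .$$

Let $K(\theta,\vartheta)=\sum_{|\alpha|\le k}\mathrm{He}_\alpha(\theta)\mathrm{He}_\alpha(\vartheta)$. Then
$$\iint K^2\,d\Pi_0\,d\Pi_0=D,\qquad A_{\le k}(\theta)=\int K(\theta,\vartheta)A(\vartheta)\,\Pi_0(d\vartheta).$$
Put $c_j(\theta)=K(\theta,\vartheta_j)/N$ and
$$\xi=\int\Big(\Big\|A_{\le k}(\theta)-\sum_jc_j(\theta)A(\vartheta_j)\Big\|^2+\|c(\theta)\|^2\Big)\Pi_0(d\theta).$$
The sum is an average of $N$ independent unbiased estimates of $A_{\le k}(\theta)$, and $\|A\|\le1$. So each of the two terms has mean at most $D/N$, and $\mathbb E\xi\le2D/N\le\eta\delta/16$.

The expression inside the first norm is a polynomial in $\theta$ of degree at most $k$. It is therefore orthogonal to $A-A_{\le k}$, which gives
$$\int R\,d\Pi_0\le\kappa/k+\xi .$$
Markov's inequality yields $\mathbb P(R(\theta_0)>\eta)\le\kappa/(k\eta)+\delta/16$.

For the other bound, $\xi\le\eta/8$ with probability at least $1-\delta/2$. In that case $\int R\,d\Pi_0\le\eta/4$, so $\int\sqrt R\,d\Pi_0\le\sqrt\eta/2$. Now $\sqrt{R(\theta)}$ is the distance from $(A(\theta),0)$ to the subspace $\{(\sum_jc_jA(\vartheta_j),c):c\in\mathbb R^N\}$, so it is $\sqrt\lambda$-Lipschitz. Gaussian concentration gives $\Pi_0(R>\eta)\le e^{-\eta/(8\lambda)}$. ∎

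### A.2 Proof of Lemma 5

Write $x=h(p,q)$, $\psi=\psi(g,q)$ and $\Delta=\int(g+q)\psi^2$. Since $q=\frac12(g+q)-\frac12(g-q)$, we have $\int q\psi=-\Delta/2$. Also
$$p-q=(\sqrt p-\sqrt q)^2+2\sqrt q(\sqrt p-\sqrt q).$$
Using $|\psi|\le1$, $\int q\psi^2\le\Delta$ and the Cauchy–Schwarz inequality,
$$\Psi(g,q)\le-\Delta/2+x^2+2x\sqrt\Delta\le5x^2-\Delta/4 .$$
Finally, $(\sqrt g+\sqrt q)^2\ge g+q$ gives $\Delta\ge h^2(g,q)$, and the triangle inequality gives $h^2(g,q)\ge\frac12h^2(p,g)-x^2$. Substituting proves the claim. ∎

### A.3 Proof of Theorem 1

Let $\Psi_m(g,q)=m^{-1}\sum_{i\le m}\psi(g(X_i),q(X_i))$, so that $T(q)=\Psi_m(\hat g,q)$.

**Step 1: normalization.** Let $\Gamma=\int aa^Td\nu$. The $Y_l$ have density $\|a\|^2/N$. Thus $S-\frac12I$ is an average of $M$ independent unbiased estimates of $\Gamma$, each of Frobenius norm $N$. By Chebyshev's inequality, $\|S-\frac12I-\Gamma\|_F\le\frac12$ with probability at least $1-\delta/4$. On this event,
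$$\Gamma\preceq S\preceq\Gamma+I.\tag{2}$$
It follows that $\int g_W=\operatorname{tr}(WS^{-1/2}\Gamma S^{-1/2})\le1$ for all $W\in\mathcal W$. We place the missing mass on an extra point, where $p$ and the candidates vanish. This changes neither $\Psi$ nor $\Psi_m$, and makes Lemma 5 applicable.

**Step 2: uniform deviations.** Condition on $\theta_0$ and the $\vartheta_j$, and fix $q\in\mathcal C$. Consider the sets
$$\{x:a(x)^TUa(x)+sq(x)>0\},\qquad U=U^T,\ s\in\mathbb R .$$
These are the positivity sets of a vector space of dimension at most $2N^2$, so their VC dimension is at most $2N^2$.

For a class of VC dimension $v$, empirical and true probabilities differ uniformly by at most $C\sqrt{(v+\log(1/\delta'))/m}$, with probability at least $1-\delta'$. This follows from Vershynin (2018, Theorem 8.3.23) and the bounded differences inequality. A union bound over $\mathcal C$ shows that, with probability at least $1-\delta/4$, all these deviations are at most $\eta/2$.

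For $u\in(-1,1)$, the set $\{\psi(g,g')>u\}$ equals $\{(1-u)g-(1+u)g'>0\}$. Integrating over $u$ gives
$$|\Psi_m(g_W,g')-\Psi(g_W,g')|\le\eta\tag{3}$$
for all $W\in\mathcal W$ and all $g'\in\mathcal C\cup\{g_{W'}:W'\in\mathcal W\}$.

Lemma 5 and (3) give $T(q)\le6h^2(p,q)+\eta$. Since $6/125+10^{-4}<1/20$, part (a) follows.

**Step 3: the class contains a good approximation.** By Lemma 4 with $A(\theta)=\sqrt{p_\theta}$, we have $R:=R(\theta_0)\le\eta$ outside an event of probability $\delta/2+\rho$. Let $c$ attain the minimum, which forces $c\ne0$. Put $v=c^Ta$ and $s=\|v\|_{L^2}^2+\|c\|^2$. Then $R=1-2\langle\sqrt p,v\rangle+s$, so
$$\langle\sqrt p,v\rangle=\tfrac12(1-R+s)\ge\sqrt{(1-\eta)s}.$$
Define
$$W^\circ=(1-\eta)\frac{S^{1/2}cc^TS^{1/2}}{c^TSc}+\frac\eta NI\in\mathcal W,\qquad g^\circ=g_{W^\circ}.$$
By (2), $c^TSc\le s$, and hence $g^\circ\ge(1-\eta)v^2/s$. Therefore $\int\sqrt{pg^\circ}\ge1-\eta$, that is,
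$$h^2(p,g^\circ)\le2\eta.\tag{4}$$

**Step 4: optimization.** The gradient at $W_t$ is $G_t=m^{-1}\sum_ib(X_i)b(X_i)^T/g_{W_t}(X_i)$. It satisfies $\|G_t\|_F\le N/\eta$, because $g_W\ge(\eta/N)\|b\|^2$. The squared diameter of $\mathcal W$ is at most $2$. With $\gamma=\eta^3/N^2$, nonexpansiveness of the projection gives, for every $W\in\mathcal W$,
$$\|W_{t+1}-W\|_F^2\le\|W_t-W\|_F^2-2\gamma\langle G_t,W-W_t\rangle+\gamma^2N^2/\eta^2 .$$
Summing over $t$,
$$\frac1J\sum_{t=1}^J\langle G_t,W-W_t\rangle\le\frac1{\gamma J}+\frac{\gamma N^2}{2\eta^2}\le\frac{3\eta}2 .$$

The elementary bound $\psi(g,g')\le\frac12(g/g'-1)$ gives $\Psi_m(g_W,g_{W_t})\le\frac12\langle G_t,W-W_t\rangle$. Moreover $\psi(g,g')=2g/(g+g')-1$ is convex in $g'$. Averaging over $t$, we obtain
$$\Psi_m(g_W,\hat g)\le\eta\qquad\text{for all }W\in\mathcal W.\tag{5}$$
Each projection requires one eigendecomposition and one projection onto a simplex. This proves the running time.

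**Step 5: parts (i) and (ii).** The events in Steps 1–3 hold together with probability at least $1-\delta-\rho$. By (3), (5), antisymmetry, Lemma 5 and (4),
$$-2\eta\le\Psi(\hat g,g^\circ)\le12\eta-\tfrac18h^2(p,\hat g).$$
So $h^2(p,\hat g)\le112\eta\le\epsilon/80$. Applying Lemma 5 again,
$$T(q)\ge-\Psi(q,\hat g)-\eta\ge\tfrac18h^2(p,q)-673\eta .$$
If $h^2(p,q)\ge\epsilon$, the right side is at least $0.0577\epsilon>\epsilon/20$.

**Step 6: part (iii).** Let $[\cdot]$ denote clipping at level $\tau=\epsilon^{-1/2}$. The level sets of $\log(\hat g/q)$ belong to the class in Step 2, so $|\hat K(q)-\int p\,[\log(\hat g/q)]|\le\tau\eta$.

Put $u=\sqrt{\hat g/p}$, so that $\int p(u-1)^2\le\epsilon/80$. Where $u\ge\frac12$ we have $|\log u^2|\le4|u-1|$. The set $\{u<\frac12\}$ has probability at most $4\epsilon/80$ under $p$. Hence
$$\int p\,\big|[\log(\hat g/q)]-[\log(p/q)]\big|\le4\sqrt{\epsilon/80}+8\tau\epsilon/80\le0.6\sqrt\epsilon .$$
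Since $(|y|-\tau)_+\le y^2/(4\tau)$, removing the clipping from $\log(p/q)$ costs at most $V\sqrt\epsilon/4$. The three errors sum to at most $(1+V)\sqrt\epsilon$. ∎

### A.4 Proof of Corollary 2

An accepted candidate has $h^2(p,p_\mu)<\epsilon$, so $\mu\in B_r$. Both objectives have open domains, so the gradient vanishes at a global minimizer $x^\star$. If $F$ is $\alpha$-strongly convex on a convex set containing $x$ and $x^\star$, then $\alpha\|x-x^\star\|^2\le\langle\nabla F(x),x-x^\star\rangle$. The Cauchy–Schwarz inequality gives both claims. ∎

### A.5 Proof of Theorem 3

Define $\mathcal D_q(\theta)=\int p_\theta(p-q)/q$, which is the mean of $p_\theta(X_1)/q(X_1)-1$. Let $\tau=B\sqrt{\epsilon/N}$. The ratios lie in $[0,B]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$, every $\mathcal D_q(\vartheta_j)$ is estimated to within $\tau/4$.

Total variation distance is at most $h$, so $|\mathcal D_q(\theta)|\le Bh(p,q)$. If $h^2(p,q)\le\epsilon/(16N)$, this is at most $\tau/4$, and $q$ is accepted.

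For the rejection claim, fix a member $p_*$ of the model and put $A(\theta)=p_\theta/\sqrt{Bp_*}$. The ratio bound gives
$$\|A(\theta)\|\le1,\qquad\|A(\theta)-A(\theta')\|\le2\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\| .$$
So Lemma 4 applies, and $R(\theta_0)\le\eta$ with probability at least $1-\delta/2-\rho$.

Let $v=\int(p-q)^2/q\ge h^2(p,q)$ and $u=\sqrt{Bp_*}\,(p-q)/q$. Then $\mathcal D_q(\theta)=\langle A(\theta),u\rangle$, $\|u\|^2\le B^2v$ and $\mathcal D_q(\theta_0)=v$. With $c$ attaining $R(\theta_0)$,
$$v=\Big\langle A(\theta_0)-\sum_jc_jA(\vartheta_j),\,u\Big\rangle+\sum_jc_j\mathcal D_q(\vartheta_j)\le\sqrt\eta\,\Big(B^2v+\sum_j\mathcal D_q(\vartheta_j)^2\Big)^{1/2}.$$
If $v\ge\epsilon=2B^2\eta$, then $\sum_j\mathcal D_q(\vartheta_j)^2\ge v(v/\eta-B^2)\ge\epsilon B^2$. Some $|\mathcal D_q(\vartheta_j)|$ is therefore at least $\tau$, and $q$ is rejected. ∎

### A.6 Proof of Theorem 6

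Let $\Phi$ be the standard normal distribution function. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,\frac14]$, equals $1$ on $[\frac12,\infty)$, and has a smooth square root. Under $\Pi_0$, the events that the first coordinate is at most $\frac14$, and that it is at least $\frac12$, each have probability greater than $0.3$.

Parts (a) and (c) use binary models on $\{1,\dots,K\}\times\{\pm1\}$:
$$p_\theta(j,s)=\frac{1+s\beta_j(\theta)}{2K},\qquad|\beta_j|\le\tfrac12.\tag{6}$$
Their likelihood ratios are at most $3$, and
$$\operatorname{tr}H_\theta\le\frac4{3K}\sum_j\|\nabla\beta_j(\theta)\|^2,\qquad h^2(p_\theta,\text{uniform})\ge\frac1{4K}\sum_j\beta_j(\theta)^2.\tag{7}$$
Either kind of model call can be answered from a single value $\beta_j(\theta)$. We let $K\to\infty$ with $d$ and $n$ fixed. The observed indices $j_1,\dots,j_n$ are then distinct with probability $1-o(1)$, and we condition on this event. Throughout, $Q$ is the number of queries.

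**(a)** Let $\alpha$ range over the $D_0=2^k\binom dk$ vectors in $\{0,\pm1\}^d$ with exactly $k$ nonzero entries. Note that $D_0\ge(2d/k)^k\ge\binom{d+k}k^{1/3}$. Define $\phi(\theta)\in\mathbb R^{D_0}$ by
$$\phi_\alpha(\theta)=D_0^{-1/2}(\cos y_\alpha+\sin y_\alpha),\qquad y_\alpha=2\pi\sum_i\alpha_i\Phi(\theta_i).$$
Pairing $\alpha$ with $-\alpha$ shows that $\|\phi\|=1$ and $\|\nabla\phi\|_F^2\le2\pi k$. Orthogonality of characters gives $\int\phi\phi^Td\Pi_0=I/D_0$.

Draw independent $\omega_j\sim\mathcal N(0,I_{D_0})$ and set
$$\beta_j(\theta)=4\sqrt\epsilon\,\chi(\theta_1)\sin\langle\omega_j,\phi(\theta)\rangle .$$
By the uniform law of large numbers, with probability $1-o(1)$,
$$\frac1K\sum_j\omega_j\omega_j^T\preceq2I,\qquad\inf_{\|u\|=1}\frac1K\sum_j\sin^2\langle\omega_j,u\rangle\ge\frac14 .$$
On this event, (7) gives $\kappa\le C\epsilon k$. Also $p_\theta=q$ is uniform when $\theta_1\le\frac14$, and $h^2(p_\theta,q)\ge\epsilon$ when $\theta_1\ge\frac12$.

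Strengthen each call so that it returns $\langle\omega_j,\phi(\theta)\rangle$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the transcript given that the first coordinate of $\theta_0$ is at most $\frac14$ and at least $\frac12$, respectively. The transcript includes the data and the algorithm's random seed.

Under $\mathbb P_0$, the data are independent of the $\omega_j$, and the calls are adaptive linear measurements. Given the transcript, the $\omega_j$ are therefore independent Gaussians. Their means $\bar\omega_j$ are their projections onto the measured directions. At most $Q$ of these means are nonzero, and $\mathbb E_0\sum_j\|\bar\omega_j\|^2\le Q$. The conditional mean $\bar\beta_j(\theta)$ of $\beta_j(\theta)$ satisfies $|\bar\beta_j(\theta)|\le\frac12|\langle\bar\omega_j,\phi(\theta)\rangle|$.

Let $\Pi'$ be the prior conditioned on $\theta_1\ge\frac12$, so that $\Pi'\le\Pi_0/0.3$. Since the observed indices are distinct,
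$$\frac{d\mathbb P_1}{d\mathbb P_0}=\int\prod_{i=1}^n\big(1+s_i\bar\beta_{j_i}(\theta)\big)\,\Pi'(d\theta)\ge1-\sum_j\int|\bar\beta_j|\,d\Pi' .$$
By the Cauchy–Schwarz inequality and $Q\le\sqrt{D_0}/10$,
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\frac{\mathbb E_0\sum_j\|\bar\omega_j\|}{2\sqrt{0.3D_0}}\le\frac Q{2\sqrt{0.3D_0}}\le0.1 .$$
The error probability, averaged over the model, is thus at least $0.3\cdot0.9-o(1)$. For large $K$, some choice of the $\omega_j$ in the event above has error greater than $\frac14$.

**(b)** Write $\theta=(t,v)\in\mathbb R\times\mathbb R^{d-1}$ and $\theta_0=(t_0,v_0)$. The sample space is the disjoint union of $\mathbb R$, with base measure $\mathcal N(0,1)$, and the torus $(\mathbb R/\mathbb Z)^{d-1}$, with Lebesgue measure. Fix a smooth $\zeta$ on the circle, supported on a closed arc of length $\frac12$, with $\int\zeta^2=1$. Draw $G$ uniformly from $[1,101]$ and put $w(t)=dG\chi(t)$. On the two parts of the sample space, define
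$$p_\theta(x)=\Big(1-\frac1d\Big)e^{\chi(t)x-\chi(t)^2/2},\qquad p_\theta(y)=\frac1d\Big(e^{-w(t)}+(1-e^{-w(t)})\prod_i\zeta^2\big(y_i-\Phi(v_i)\big)\Big).$$

Revealing which mixture component generated $y$ can only increase the Fisher information. Hence
$$\operatorname{tr}H_\theta\le\chi'^2+\frac1d\Big(\frac{w'^2}{e^w-1}+Cd\Big)\le C,$$
where we used $w'^2/(e^w-1)\le w'^2/w\le4dG\,((\sqrt\chi)')^2$. For $t_0\le\frac14$ we have $p=q$. For $t_0\ge\frac12$ we have $h^2(p,q)\ge(1-1/d)(2-2e^{-1/8})>\frac1{10}$.

Let $n_2$ be the number of observations on the torus, and let $n_1=n-n_2$. Call $(t,v)$ a *hit* if some such observation $y$ has $y_i-\Phi(v_i)\in\operatorname{supp}\zeta$ for every $i$. On the open set of non-hits, the log-likelihood equals
$$n_1\log(1-1/d)-n_2\log d+\chi(t)Z-n_1\chi(t)^2/2,\tag{8}$$
where $Z$ is the sum of the real observations minus $dn_2G$. Thus $Z=n_1\chi(t_0)+\sqrt{n_1}\,\xi-dn_2G$ with $\xi$ standard normal.

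Consider an ideal run in which every query is answered using (8). It depends on the data and the model only through $(n_2,Z)$. The vector $(\Phi(v_{0,i}))_i$ is uniform on the torus. So each torus observation is uniform, given $t_0$, $G$, the types of the observations and the real observations. The ideal run therefore makes a hit with probability at most $Q(n/d)2^{-(d-1)}\le\frac1{40}$. Otherwise it agrees with the real run.

The law of $n_2$ does not depend on $\theta_0$. By Chebyshev's inequality, $n_2\ge n/(2d)$ except with probability $4d/n\le0.04$. In that case $dn_2G$ is uniform on an interval of length at least $50n$, while changing $t_0$ shifts $Z$ by at most $n$. The laws of $(n_2,Z)$ under $t_0\le\frac14$ and under $t_0\ge\frac12$ are thus within $0.06$ in total variation. The average error is at least $0.3\cdot0.94-\frac1{40}>\frac14$, so it exceeds $\frac14$ for some $G$.

**(c)** Draw $u\sim\mathcal N(0,I)$ and independent uniform signs $\sigma_j$. In (6), take
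$$\beta_j(\theta)=\tfrac12\sigma_j\big(1-\chi(\|\theta-u\|^2/d)\big).$$
By (7), $\operatorname{tr}H_\theta\le C/d$. The $\beta_j$ vanish outside the ball $\|\theta-u\|^2\le d/2$. By Anderson's inequality and the chi-square lower tail bound, any fixed $\theta$ lies in this ball with probability at most $e^{-d/16}$. If the origin lies outside it, then $q$ is uniform and $h^2(p_u,q)\ge\frac1{16}$.

Consider an ideal run with uniform data, in which all calls are answered with $\beta_j=0$. It is independent of $u$. The probability that the origin or one of its queries lies in the ball is at most $(Q+1)e^{-d/16}\le0.1$.

Outside this event, the ideal run can be coupled to agree with the real run at $\theta_0=0$. The same holds at $\theta_0=u$, because distinct indices and random signs make those data uniform and independent of $u$. Averaged over models whose ball excludes the origin, the two error probabilities therefore sum to at least $0.8-o(1)$. For some such model, one of them exceeds $\frac14$.

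In all three constructions the likelihood is constant near the origin, which is therefore a strict local posterior mode. ∎

### A.7 Proof of Theorem 7

Let $S_j$ be the set of inputs on which $\mathsf G_j$ depends. Take $\chi$ as in Section A.6, chosen to be efficiently computable. Use (6) with $K=8d$ and
$$\beta_j(\theta)=\tfrac12\,\mathsf G_j(\operatorname{sign}\theta)\,w_j(\theta),\qquad w_j(\theta)=\prod_{i\in S_j}\chi(40t|\theta_i|),$$
where $\operatorname{sign}0=1$. Each $\beta_j$ is smooth, since $w_j$ vanishes near every relevant sign change. By (7), $\kappa\le Ct^3$.

Suppose an algorithm as in the statement exists. We build a distinguisher for $\mathsf G$. Given $y\in\{\pm1\}^K$, draw the magnitudes $|\theta_{0,i}|$, which determine the $w_j(\theta_0)$. Simulate data from (6) with biases $\frac12y_jw_j(\theta_0)$. Run the algorithm to obtain $\mu$, and declare $y$ pseudorandom if it differs from $\mathsf G(\operatorname{sign}\mu)$ in at most $K/4$ places. The simulation can be carried out in polynomial time with total variation error $o(1)$.

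Suppose $y$ is an output of $\mathsf G$ on a uniform seed. Gaussian signs and magnitudes are independent, so the data follow the model with $\theta_0\sim\Pi_0$. Each $w_j(\theta_0)$ is less than $1$ with probability at most $1/100$. By Markov's inequality, at most $K/8$ of them are less than $1$, except with probability $0.08$.

If the algorithm succeeds, then
$$\frac1K\sum_j|\beta_j(\mu)-\beta_j(\theta_0)|=\|p_\mu-p\|_1\le2h(p,p_\mu)\le\frac1{16}.$$
Every index with $w_j(\theta_0)=1$ and $\mathsf G_j(\operatorname{sign}\mu)\ne y_j$ contributes at least $\frac12$ to the sum, so there are at most $K/8$ such indices. The distinguisher therefore declares $y$ pseudorandom with probability at least $0.42-o(1)$, for infinitely many $d$.

If $y$ is uniform, Hoeffding's inequality shows that it lies within distance $K/4$ of the range of $\mathsf G$ with probability at most $2^de^{-K/8}=(2/e)^d$. This contradicts pseudorandomness. ∎
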